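# Only One Proper Loss Function Resists Hedging Under Small Shifts in Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper loss rewards a forecaster who knows the target distribution for reporting it. Buchweitz, Romano, and Tibshirani showed that this guarantee is fragile. If the scale of the target is perturbed at random, with no bias up or down, then standard losses can reward inflating or deflating the forecast. We ask whether any loss is free of this incentive to hedge. For real outcomes and small shifts about an arbitrary center, exactly one is, up to equivalence: the log-energy loss $\mathbb E\log|X-y|-\frac12\mathbb E\log|X-X'|$. The proof assumes only measurability and polynomial growth, and on the normal family it does not even assume propriety. We determine exactly how large a displacement of a normal target this loss can withstand (about $1.848$ standard deviations), and deduce that every strictly proper loss can be hedged under larger shifts. In two or more dimensions, a loss that resists even small shifts of normal targets must ignore the forecast.

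## 1 Introduction

Proper losses were introduced so that a forecaster could not profit by distorting a forecast (Brier, 1950; Murphy and Epstein, 1967). Buchweitz, Romano, and Tibshirani (2025) describe a simple setting in which distortion is profitable nonetheless. A forecaster learns the training distribution $G$ perfectly. In testing, the target is rescaled by a random factor whose logarithm is symmetric about zero, and the forecaster may report any rescaling of $G$. Nothing in the shift favors one direction. Yet for exponential targets, logarithmic and continuous ranked probability (CRP) losses reward a flatter report, and quadratic loss rewards a sharper one.

This raises a design question: which losses, if any, keep the honest report optimal?

To make the question precise, let
$$\gamma_t(y)=c+e^t(y-c)$$
be the *scale shift* of size $t$ about a center $c$, and write $\gamma_tG$ for the law of $\gamma_t(Y)$ when $Y\sim G$. The test distribution is $\gamma_TG$, where $T$ is symmetric about zero, and the forecaster reports $\gamma_sG$. Denote by $\ell(F,G)$ the expected loss of a forecast $F$ under a target $G$. Every symmetric law is a mixture of symmetric two-point laws, so the condition for honesty to be optimal is
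$$\ell(G,\gamma_tG)+\ell(G,\gamma_{-t}G)\le \ell(\gamma_sG,\gamma_tG)+\ell(\gamma_sG,\gamma_{-t}G),\quad\text{for all } s\in\mathbb R. \tag{1}$$

We call $\ell$ *hedge-proof* on a location-scale family if (1) holds for every member $G$, every $c$, and every $t$. We call it *locally hedge-proof* if this is required only for small $t$.

All centers are allowed because the designer of a loss rarely knows which one applies. A change in reporting rate acts about zero, while a change in volatility acts about the mean. Buchweitz et al. take $c=0$ and let $G$ be arbitrary. The two formulations agree for translation invariant losses, which include all of their losses except threshold-weighted CRP.

### 1.1 Summary of main results

The answer involves the *log-energy loss*
$$L(F,y)=\mathbb E\log|X-y|-\tfrac12\,\mathbb E\log|X-X'|,$$
where $X,X'\sim F$ are independent. A loss is *regular* if it is measurable and grows at most polynomially in $y$. Section 2 gives precise definitions, including that of the class of forecasts $\mathcal F$. Our first result pertains to small shifts.

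**Theorem 1 (Small shifts).** *Let $\ell$ be a regular loss for real outcomes. The following holds.*

- *Suppose $\ell$, proper or not, is locally hedge-proof on the normal family, or on the location-scale family of any one finite normal mixture. Then there are a constant $w\ge0$ and a function $b$ such that*
$$\ell(F,y)=wL(F,y)+b(y) \tag{2}$$
*for almost every member $F$ of the family and almost every $y$.*
- *Suppose $\ell$ is proper on $\mathcal F$. Then it is locally hedge-proof on all such families if and only if (2) holds, with a single $w\ge0$ and $b$, for every $F\in\mathcal F$ and $F$-almost every $y$.*

The term $b(y)$ has no effect on incentives, and we call $\ell$ *trivial* if (2) holds with $w=0$. A trivial loss is not strictly proper. Theorem 1 leaves a single nontrivial candidate, and our second result describes how it fares under large shifts.

**Theorem 2 (Large shifts).** *The following holds.*

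- *If $G\in\mathcal F$ is symmetric and unimodal about the center $c$, then $L$ satisfies (1) for every $t$.*
- *If $G$ is normal with standard deviation $\sigma$, and $\gamma_t(y)=y+t$ is a location shift, then $L$ satisfies (1) if and only if $|t|\le 2x_0\sigma$. Here $x_0=0.9241\ldots$ maximizes Dawson's integral $D(x)=e^{-x^2}\int_0^xe^{u^2}du$.*
- *Every regular loss that is hedge-proof on the normal family is trivial on it.*

For outcomes in $\mathbb R^n$, a scale shift may act at different rates along different axes. This removes the last candidate.

**Theorem 3 (Multivariate outcomes).** *Let $n\ge2$. Every regular loss that is locally hedge-proof on the family of nondegenerate normal distributions on $\mathbb R^n$ is trivial on it.*

### 1.2 Structure of this paper

Section 2 gives definitions and basic facts about log-energy loss. Section 3 proves the three theorems. Section 4 discusses their relation to asymmetric penalties and the role of the assumptions.

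### 1.3 Related literature

The model of hedging is due to Buchweitz et al. (2025). Their Theorem 4 gives sufficient conditions for hedging when the divergence is symmetric and rescalable, and their Theorem 5 treats logarithmic loss in exponential families. Those results analyze given losses, whereas ours range over all regular losses.

Log-energy loss is not new. Its entropy is, up to a factor, the logarithmic energy of potential theory. Kunkel, Trabs, and Gneiting (2026) obtain it as the boundary case of the Fourier scores, which extend the energy losses of Gneiting and Raftery (2007), and they prove it strictly proper. They credit the corresponding limit of the energy distance to Henze and Jiménez-Gamero. To our knowledge, its behavior under hedging and the characterization in Theorem 1 are new.

Earlier characterizations start from a restriction on the form of the loss. Bernardo (1979) singles out logarithmic loss among local losses, Kanamori and Fujisawa (2014) study affine invariance among composite scores, and Waghmare and Ziegel (2025) single out energy losses among kernel scores. Bolin and Wallin (2023) study local scale invariance, which concerns how tasks of different scales are weighted. We impose no structural form and no invariance.

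Our proofs borrow two classical devices from functional equations, smoothing by integration and separation of variables (Aczél, 1966). The step that equates mixed partial derivatives parallels the use of Osband's principle by Fissler and Ziegel (2016).

## 2 Preliminaries

Let $\Gamma$ be the group of affine maps $\theta(z)=\mu+Sz$ of $\mathbb R^n$ with $\det S>0$. When $n=1$ we write $S=\sigma$. The *location-scale family* of $G$ is $\{\theta G:\theta\in\Gamma\}$, and "almost every member" refers to Lebesgue measure on $\theta$.

On the line, let $\mathcal P$ be the class of distributions with a bounded density and finite moments of all orders. Let $\mathcal M\subset\mathcal P$ be the finite mixtures of nondegenerate normals. The class of forecasts $\mathcal F$ may be any union of location-scale families with $\mathcal M\subseteq\mathcal F\subseteq\mathcal P$.

### 2.1 Loss functions and hedging

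**Regular losses.** A loss is *regular* if, on each family under consideration, $(\theta,y)\mapsto\ell(\theta G,y)$ is Borel, and each compact set of $\theta$ admits a bound $|\ell(\theta G,y)|\le C(1+|y|)^m$. Logarithmic, quadratic, spherical, CRP, energy, and Dawid–Sebastiani losses are regular on $\mathcal M$. A loss is *proper* if $\ell(F,G)\ge\ell(G,G)$ for all $F,G\in\mathcal F$, and *strictly proper* if equality forces $F=G$.

**Scale shifts.** On $\mathbb R^n$, a scale shift is $\gamma_t(y)=c+e^{tM}(y-c)$, where $M$ is diagonalizable with positive eigenvalues. For $n=1$ we may take $M=1$.

**Locally hedge-proof losses.** A loss is *locally hedge-proof* on $\{\theta G\}$ if, for every compact set of triples $(\theta,c,M)$, there is an $\varepsilon>0$ such that (1) holds at $\theta G$ for all triples in the set and all $|t|\le\varepsilon$.

### 2.2 Log-energy loss

For $F\in\mathcal P$ with density $f$, put $U_F(y)=\mathbb E\log|X-y|$. This function is at least $-2\|f\|_\infty$ and grows logarithmically. Moreover,
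$$L(\theta F,\theta y)=L(F,y)+\tfrac12\log\sigma, \tag{3}$$
so $L$ is regular on $\mathcal P$. Throughout, $d(F,G)=L(F,G)-L(G,G)$ denotes its divergence. In terms of characteristic functions,
$$d(F,G)=\frac12\int_0^\infty\frac{|\varphi_F(\xi)-\varphi_G(\xi)|^2}{\xi}\,d\xi. \tag{4}$$
This identity holds for square integrable densities with a finite moment of some positive order (Kunkel et al., 2026, Proposition 2.2 and Theorem 2.3). The value of the constant plays no role below.

By (3) and (4), $d$ is symmetric and affine invariant, and $\sqrt d$ is a norm of $f-g$. Splitting the integral at $\xi=1$ shows that $d$ is continuous under convergence of densities in $L^2\cap L^1((1+|y|)^m\,dy)$, for any $m\ge1$. In this topology $\mathcal M$ is dense in $\mathcal P$, as one sees by truncating, convolving with a narrow normal, and discretizing the convolution.

For a scale or location shift, define $\kappa(t)=d(\gamma_tG,G)$. Invariance and symmetry show that $\kappa$ is even and that $d(\gamma_sG,\gamma_tG)=\kappa(s-t)$. For $L$, condition (1) therefore reads
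$$\kappa(t+s)+\kappa(t-s)\ge2\kappa(t),\quad\text{for all } s\in\mathbb R. \tag{5}$$

## 3 Main results

We first show that $L$ resists small shifts (Section 3.1). We then derive a first-order condition for an arbitrary loss (Section 3.2) and solve it on the line (Section 3.3). Large shifts and multivariate outcomes follow in Sections 3.4 and 3.5.

### 3.1 Log-energy loss under small shifts

**Lemma 1.** *If $G$ has a Schwartz density on $\mathbb R$, then $L$ is locally hedge-proof on its location-scale family.*

*Proof.* By affine invariance, it suffices to fix $G$ and let $c$ range over a compact set. Write $\varphi=\varphi_G$. The characteristic function of $\gamma_tG$ is $e^{ic\xi(1-e^t)}\varphi(e^t\xi)$. Its derivatives in $(t,c)$ are $O(\xi)$ near zero and decay rapidly, so by (4), $\kappa$ is smooth in $(t,c)$. Furthermore,
$$\kappa''(0)=\int_0^\infty\xi\,|\varphi'(\xi)-ic\varphi(\xi)|^2\,d\xi>0,$$
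as $G$ is not a point mass. Hence $\kappa$ is convex on some interval $[-\delta,\delta]$, with $\delta$ independent of $c$.

For $t\ge0$ and independent $Y,Y'\sim G$,
$$\kappa(t)=\frac t2+\mathbb E\,U_G(\gamma_{-t}Y)-\mathbb E\log|Y-Y'|.$$
This tends to infinity uniformly in $c$. Since $\kappa(t)>0$ for $t\ne0$, there is an $\eta>0$, independent of $c$, with $\kappa(t)\ge\eta$ for $|t|\ge\delta$.

Choose $\varepsilon$ so that $2\kappa(t)\le\eta$ for $|t|\le\varepsilon$, and take such a $t$. If $|s|+|t|\le\delta$, then (5) follows from convexity. Otherwise one of the two terms on its left side is at least $\eta$. ∎

### 3.2 A first-order condition

In this subsection, $G$ is a member of $\mathcal M$ or the standard normal on $\mathbb R^n$. To avoid confusion with probability distributions, we call Schwartz distributions *generalized functions*, and we write $\langle\alpha,F\rangle$ for the action of $\alpha$ on the density of $F$.

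Call a regular loss *smooth* if $\theta\mapsto\int\ell(\theta G,y)\rho(y)\,dy$ is infinitely differentiable for every Schwartz function $\rho$, and each derivative, as a functional of $\rho$, is a tempered generalized function. The next lemma lets us assume smoothness.

**Lemma 2.** *Every regular, locally hedge-proof loss on $\{\theta G\}$ is a limit, in $L^1_{\mathrm{loc}}(\Gamma\times\mathbb R^n)$, of smooth, locally hedge-proof losses.*

*Proof.* Let $\chi$ be a smooth, compactly supported probability density with respect to right Haar measure $d\omega$ on $\Gamma$. Define
$$\ell_\chi(F,y)=\int\ell(\omega F,\omega y)\chi(\omega)\,d\omega.$$
If $\gamma_t$ is a scale shift, then so is $\omega\gamma_t\omega^{-1}$, with parameters that depend continuously on $\omega$. Averaging (1) for these shifts at $\omega F$ shows that $\ell_\chi$ is locally hedge-proof. By right invariance,
$$\int\ell_\chi(\theta G,y)\rho(y)\,dy=\det S\iint\ell(\omega G,\omega z)\,\chi(\omega\theta^{-1})\,\rho(\theta z)\,d\omega\,dz.$$
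Regularity permits differentiation under the integral, so $\ell_\chi$ is smooth. Finally, in the coordinates $(\theta,z)$ with $y=\theta z$, the passage from $\ell$ to $\ell_\chi$ is convolution in $\theta$. Thus $\ell_\chi\to\ell$ in $L^1_{\mathrm{loc}}$ as $\chi$ concentrates at the identity. ∎

For a smooth loss and a member $F$ of the family, let $\alpha_i$ and $\beta_{ij}$ be the derivatives of $\ell(\theta F,\cdot)$ with respect to $\mu_i$ and $S_{ij}$, taken at the identity.

**Lemma 3.** *Let $\ell$ be smooth and locally hedge-proof. For any matrix $M$ and vector $v$, let $\gamma_t$ be the flow of the vector field $y\mapsto My+v$. Then*
$$\Big\langle\sum_iv_i\alpha_i+\sum_{i,j}M_{ij}\beta_{ij},\ \gamma_tF+\gamma_{-t}F\Big\rangle=0,\quad\text{for all } t\in\mathbb R. \tag{6}$$

*Proof.* The action of a tempered generalized function on a normal density is real analytic in the mean and covariance. Indeed, the density extends holomorphically, with values in Schwartz space, to nearby complex parameters. The left side of (6) is therefore real analytic in $(t,M,v)$.

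Suppose $M$ has distinct positive eigenvalues. Then $\gamma_t$ is a scale shift about $-M^{-1}v$, and the left side of (6) is the derivative at $s=0$ of the right side of (1). It vanishes for small $t$, and hence for all $t$. These matrices form a nonempty open set, so (6) extends to all $M$. ∎

To solve (6), we will separate variables as follows.

**Lemma 4.** *Let $e_1,e_2,e_3$ be linearly independent smooth complex functions on $(0,\infty)$. Suppose generalized functions $u_1,u_2,u_3$ on $(0,\infty)$ satisfy*
$$\sum_ju_j(\xi)e_j(\sigma\xi)=\sum_j\bar u_j(\sigma\xi)\bar e_j(\xi),\quad\text{for all }\sigma>0.$$
*Then $u_j=\sum_kH_{jk}\bar e_k$ for a Hermitian matrix $H$.*

*Proof.* Let $\rho_1,\rho_2$ be smooth and compactly supported in $(0,\infty)$. Test the identity against $\xi\rho_1(\xi)\rho_2(\sigma\xi)$ and integrate over $\sigma$. This gives
$$\sum_j\langle u_j,\rho_1\rangle\langle e_j,\rho_2\rangle=\sum_j\langle\bar u_j,\rho_2\rangle\langle\bar e_j,\rho_1\rangle.$$
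By linear independence, the three numbers $\langle e_j,\rho_2\rangle$ can be prescribed freely. Hence each $u_j$ is a linear combination of the $\bar e_k$. Substituting back and comparing coefficients gives $H_{jk}=\bar H_{kj}$. ∎

### 3.3 Uniqueness on the line

The key step is to find every solution of the first-order condition at a single forecast.

**Lemma 5.** *Let $F\in\mathcal M$, and put $\varphi=\varphi_F$, $U=U_F$, and $W(y)=\mathbb E\operatorname{sign}(y-X)$ for $X\sim F$. Consider pairs $(\alpha,\beta)$ of real tempered generalized functions such that, for scale shifts about every center $c$,*
$$\langle\beta-c\alpha,\ \gamma_tF+\gamma_{-t}F\rangle=0,\quad\text{for all } t. \tag{7}$$
*These form a three-dimensional real vector space with basis*
$$\big(-U',\ \tfrac12-yU'\big),\qquad(W,0),\qquad(0,W).$$
*For each such pair, $\hat\alpha(\xi)=(c_1+c_2/\xi)\,\bar\varphi(\xi)$ on $\xi>0$, for some constants $c_1,c_2$.*

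*Proof.* We use the convention $\hat\alpha(\xi)=\int e^{-i\xi y}\alpha(y)\,dy$. Define
$$Q_\sigma(\mu)=(\sigma-1)\langle\beta,\theta F\rangle+\mu\langle\alpha,\theta F\rangle,\qquad\theta(z)=\mu+\sigma z.$$
If $\sigma\ne1$, then $\theta$ is a scale shift about $c=\mu/(1-\sigma)$, and its inverse has parameters $(-\mu/\sigma,1/\sigma)$. Thus (7) gives
$$Q_\sigma(\mu)=\sigma\,Q_{1/\sigma}(-\mu/\sigma), \tag{8}$$
which extends to $\sigma=1$ by continuity.

Since $Q_\sigma$ is real, transforming (8) in $\mu$ yields $\hat Q_\sigma(\xi)=\sigma^2\,\overline{\hat Q_{1/\sigma}(\sigma\xi)}$. With $a=i\hat\alpha$, we compute
$$\hat Q_\sigma(\xi)=(\sigma-1)\hat\beta(\xi)\varphi(\sigma\xi)+a'(\xi)\varphi(\sigma\xi)+\sigma a(\xi)\varphi'(\sigma\xi).$$
After multiplication by $\xi^2$, we have the identity of Lemma 4, with
$$(u_1,u_2,u_3)=\big(\xi\hat\beta,\ \xi^2(a'-\hat\beta),\ \xi a\big),\qquad(e_1,e_2,e_3)=(\xi\varphi,\ \varphi,\ \xi\varphi').$$

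The functions $\varphi,\varphi',\varphi''$ are linearly independent on $(0,\infty)$. A relation among them would extend to $\mathbb R$ by analyticity, and would make a nonzero polynomial multiple of the density vanish. As $\varphi(0)=1$, it follows that $e_1,e_2,e_3$ are linearly independent too. Lemma 4 thus provides a Hermitian matrix $H$.

By their definitions, the $u_j$ satisfy $\xi u_3'-u_3=\xi u_1+u_2$. With $\psi=\bar\varphi$, this relation becomes
$$\xi^2\big[H_{33}\psi''+(H_{31}-H_{13})\psi'-H_{11}\psi\big]+\xi\big[(H_{32}-H_{23})\psi'-(H_{12}+H_{21})\psi\big]=(H_{22}+H_{32})\psi.$$
Letting $\xi\to0$ gives $H_{32}=-H_{22}$. This is real, so $H_{32}=H_{23}$. Dividing by $\xi$ and letting $\xi\to0$ then gives $H_{12}+H_{21}=0$. The first bracket must now vanish, so $H_{33}=H_{11}=0$ and $H_{31}=H_{13}$.

Consequently $H$ is determined by three real numbers, $H_{22}$, $\operatorname{Im}H_{12}$, and $H_{13}$. Also $a=(H_{31}+H_{32}/\xi)\psi$, which is the last claim of the lemma.

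We next show that the real linear map $(\alpha,\beta)\mapsto H$ is injective. If $H=0$, then $\hat\alpha$ and $\hat\beta$ vanish on $(0,\infty)$, and by conjugate symmetry on $(-\infty,0)$. Hence $\alpha$ and $\beta$ are polynomials. For fixed $c$, the quantity $\langle\beta-c\alpha,\gamma_tF\rangle$ is then a polynomial $P$ in $\sigma=e^t$. By (7), $P(\sigma)+P(1/\sigma)=0$, which forces $P=0$. Thus $Q_\sigma\equiv0$ for all $\sigma$. Convolution with a probability density preserves the leading term of a polynomial, so taking $\sigma=1$ gives $\alpha=0$, and then $\beta=0$.

The solution space therefore has dimension at most three. The first listed pair consists of the derivatives of $L$, by (3), so it solves (7) by Lemmas 1 and 3. The other two solve (7) because $\gamma_t$ is increasing: for independent $X,Y\sim F$,
$$\mathbb E\operatorname{sign}(\gamma_tY-X)=\mathbb E\operatorname{sign}(Y-\gamma_{-t}X)=-\mathbb E\operatorname{sign}(\gamma_{-t}Y-X).$$

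Lastly, $yU'(y)=1+\mathrm{p.v.}\!\int xf(x)/(y-x)\,dx$, and the Hilbert transform of a Schwartz function vanishes at infinity. Hence
$$yU'(y)\to1\quad\text{and}\quad W(y)\to\pm1,\quad\text{as } y\to\pm\infty. \tag{9}$$
These limits show that the three pairs are linearly independent. ∎

The two solutions involving $W$ reflect the antisymmetry of the Mann–Whitney statistic. We now show that they cannot occur in the gradient of a loss.

*Proof of Theorem 1.* **One family.** Fix $G\in\mathcal M$, with density $g$, and suppose first that $\ell$ is smooth. Put $z=(y-\mu)/\sigma$, and let $U,W$ be the functions associated with $G$. At $F=\theta G$, the derivatives in Lemma 3 are $\alpha=\partial_\mu\ell$ and $\beta=\mu\,\partial_\mu\ell+\sigma\,\partial_\sigma\ell$. By Lemma 5,
$$\partial_\mu\ell=w\,\partial_\mu L+w_1W(z),\qquad\partial_\sigma\ell=w\,\partial_\sigma L+w_2W(z),$$
for some functions $w,w_1,w_2$ of $\theta$. These functions are smooth: by linear independence, they can be recovered locally from three test functions by Cramer's rule.

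From (3), $\partial_\mu L=-U'(z)/\sigma$ and $\partial_\sigma L=(\frac12-zU'(z))/\sigma$. Equating the mixed partial derivatives of $\ell$ gives
$$-(\partial_\sigma w)U'(z)-(\partial_\mu w)\big(\tfrac12-zU'(z)\big)+\sigma(\partial_\sigma w_1-\partial_\mu w_2)W(z)+2(w_2-w_1z)g(z)=0,$$
for all $z$. Let $z\to\pm\infty$. By (9), the coefficients of the second and third terms vanish. Multiplying by $z$ and letting $z\to\infty$ then gives $\partial_\sigma w=0$, and the remaining term gives $w_1=w_2=0$. Thus $w$ is constant, and $\ell-wL$ does not depend on $\theta$.

The functions of $y$ alone form a closed subspace of $L^1_{\mathrm{loc}}(\Gamma\times\mathbb R)$, and it remains closed when we adjoin the multiples of $L$. By Lemma 2, (2) therefore holds almost everywhere without the assumption of smoothness.

Call a member $F$ *good* if (2) holds at $F$ for almost every $y$. Almost every member is good, and evaluating (2) at one of them shows that $b$ may be taken to have polynomial growth. Two good members of different scale are related by a scale shift, so (1) with $t=0$ gives $w\ge0$. This proves the first claim.

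**All normal mixtures.** In the second claim, the "if" direction follows from Lemma 1. For the converse, let $w_F,b_F$ be the constant and the function attached to the family of $F\in\mathcal M$. Given $F,G\in\mathcal M$, both $\theta F$ and $\theta G$ are good for almost every $\theta$. By (3), the inequality $\ell(\theta F,\theta G)\ge\ell(\theta G,\theta G)$ becomes
$$(w_F-w_G)\big(L(G,G)+\tfrac12\log\sigma\big)+w_F\,d(F,G)+\mathbb E\,(b_F-b_G)(\mu+\sigma Y)\ge0,$$
where $Y\sim G$. By continuity this holds for every $\theta$.

As $\sigma\to0$, the last term converges to $(b_F-b_G)(\mu)$ for almost every $\mu$. Hence $w_F\le w_G$, and by exchanging $F$ and $G$, the constants share a common value $w$. The same limit now yields
$$\|b_F-b_G\|_\infty\le w\,d(F,G).$$
Divide the segment of mixtures from $F$ to $G$ into $k$ equal steps. By (4), each step has divergence $d(F,G)/k^2$, so $\|b_F-b_G\|_\infty\le w\,d(F,G)/k$. Letting $k\to\infty$ shows that the functions $b_F$ agree almost everywhere with a single function $b$.

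**All forecasts.** Fix $F\in\mathcal F$, and put $e=\ell(F,\cdot)-wL(F,\cdot)-b$, which has polynomial growth. For good $G\in\mathcal M$, propriety gives
$$\int e\,dG\ge-w\,d(F,G)\qquad\text{and}\qquad\int e\,dF\le w\,d(G,F).$$
Good mixtures are dense in $\mathcal P$ in the topologies of Section 2.2, so both inequalities extend to all $G\in\mathcal P$.

Taking $G=F$ gives $\int e\,dF=0$. Taking $G=(1-\lambda)F+\lambda K$, for $K\in\mathcal P$, then gives $\int e\,dK\ge-w\lambda\,d(F,K)$. We let $\lambda\to0$ and conclude that $e\ge0$ almost everywhere. Since $\int e\,dF=0$, the function $e$ vanishes $F$-almost everywhere. ∎

### 3.4 Large shifts

*Proof of Theorem 2.* **Symmetric unimodal targets.** By Khinchine's representation (Dharmadhikari and Joag-Dev, 1988), $G$ is the law of $c+VZ$, where $V$ is uniform on $[-1,1]$ and $Z>0$ is independent of $V$. The variable $\log Z$ is integrable because $G\in\mathcal P$. With primes denoting independent copies,
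$$\kappa(t)=\mathbb E\,\kappa_0(t+\log Z-\log Z')+\text{const},\qquad\kappa_0(t)=\mathbb E\log\big|e^{t/2}V-e^{-t/2}V'\big|.$$
Direct integration gives
$$\kappa_0(t)=\cosh^2(t/2)\log\big(2\cosh(t/2)\big)-\sinh^2(t/2)\log\big|2\sinh(t/2)\big|-\tfrac32.$$
Its derivative $\frac12\sinh(t)\log\coth(|t|/2)$ is continuous, and for $t\ne0$,
$$\kappa_0''(t)=\tfrac12\big[\cosh(t)\operatorname{artanh}(1/\cosh t)-1\big]>0.$$
Thus $\kappa$ is convex, and (5) holds for every $t$.

**Location shifts of a normal.** By invariance, take $\sigma=1$. From (4),
$$\kappa(t)=\int_0^\infty\frac{1-\cos t\xi}{\xi}\,e^{-\xi^2}d\xi,\qquad\kappa'(t)=\int_0^\infty\sin(t\xi)\,e^{-\xi^2}d\xi=D(t/2).$$
The function $D$ is odd, is positive on $(0,\infty)$, vanishes at infinity, and satisfies $D'=1-2xD$. At any positive critical point, $D''=-2D<0$. Hence there is exactly one such point $x_0$, and $D(x_0)=1/(2x_0)$. If $|t|>2x_0$, then $\kappa''(t)<0$, and (5) fails for small $s\ne0$.

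For $|t|\le2x_0$, differentiating (5) in $s$ shows that it suffices to prove
$$D(x+r)>D(x-r),\quad\text{for } 0\le x\le x_0\text{ and } r>0. \tag{10}$$
First take $x=x_0$, and let $h(r)=D(x_0+r)-D(x_0-r)$. The differential equation gives $D'''(x_0)=2$, so $h(r)>0$ for small $r>0$. At a first positive zero of $h$, the two values of $D$ would equal some $p<1/(2x_0)$. Then $h'(r)=2-4x_0p>0$, which is impossible at a first zero. This proves (10) at $x_0$.

For general $x$, (10) follows from the sign of $D$ when $r\ge x$, and from monotonicity when $r<x$ and $x+r\le x_0$. In the remaining case, put $r'=x+r-x_0>0$. Then $0<x-r\le x_0-r'<x_0$, so $D(x+r)>D(x_0-r')\ge D(x-r)$.

**Impossibility.** Suppose $\ell$ is regular and hedge-proof on the normal family. By Theorem 1 it has the form (2). Assume $w>0$, and fix a good normal $G$. We have just seen that $L$ strictly violates (1) for a location shift, at some $t_0$ and $s_0\neq0$.

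As $c\to-\infty$, the scale shift about $c$ of size $t/|c|$ converges to translation by $t$. Hence $L$ strictly violates (1) for a scale shift, at some $(c,s,t)$ with $s\ne0$, and also at all nearby $(c,s)$. The corresponding maps $\gamma_s$ fill an open subset of $\Gamma$, so we can choose one for which $\gamma_sG$ is good. Since $b$ cancels from (1), the loss $\ell$ violates (1) as well. This contradiction shows that $w=0$. ∎

### 3.5 Multivariate outcomes

We apply Lemma 3 to rotations, uniform dilations, and stretches of one coordinate. The three resulting conditions prevent the loss from depending on the forecast mean.

*Proof of Theorem 3.* By Lemma 2, we may assume that $\ell$ is smooth. Let $\alpha=(\alpha_i)$ and $\beta_{ij}$ be its derivatives at $N(0,I)$, and put $A(\mu)=\langle\alpha,N(\mu,I)\rangle\in\mathbb R^n$. We first show that $\alpha=0$.

**Rotations.** Let $v,v'$ be nonzero orthogonal vectors of equal length. Let $M$ be the skew matrix with $Mv=v'$ and $Mv'=-v$ that vanishes on their orthogonal complement. Since $e^{sM}$ preserves $N(0,I)$, we have $\sum M_{ij}\beta_{ij}=0$. The flow of $My+v$ gives
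$$\gamma_{\pm t}N(0,I)=N\big(\pm\sin(t)\,v+(1-\cos t)\,v',\ I\big).$$
Any two vectors $\mu,\mu'$ of equal length, with $\mu'\ne\pm\mu$, arise as such a pair of means. So (6) says
$$(\mu-\mu')\cdot\big(A(\mu)+A(\mu')\big)=0.$$
Letting $\mu'\to\mu$ along the sphere shows that $A(\mu)=\lambda(\mu)\mu$ for a scalar $\lambda(\mu)$. The display then shows that $\lambda$ depends only on $|\mu|$. Convolution with a normal density is injective on tempered generalized functions, so $\alpha$, like $A$, is equivariant under orthogonal maps.

**Dilations.** Take $M=I$ in (6). This gives (8), with $\beta=\sum_i\beta_{ii}$ and a dot product in the second term of $Q_\sigma$. Since $\alpha$ is equivariant, we may average (8) over orthogonal maps and so replace $\beta$ by a radial generalized function. Writing $r=|\xi|$, we then have, away from the origin,
$$i\hat\alpha(\xi)=\xi\,k(r)e^{-r^2/2},\qquad\hat\beta(\xi)=q(r)e^{-r^2/2},$$
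for generalized functions $k,q$ on $(0,\infty)$. Consequently
$$\hat Q_\sigma(\xi)=\big[(\sigma-1)q+nk+rk'-(1+\sigma^2)r^2k\big]e^{-(1+\sigma^2)r^2/2}.$$

In dimension $n$, (8) transforms into $\hat Q_\sigma(\xi)=\sigma^{n+1}\overline{\hat Q_{1/\sigma}(\sigma\xi)}$. The exponential factors on the two sides agree. Canceling them and multiplying by $r^{n+1}$ gives the identity of Lemma 4, with $(e_1,e_2,e_3)=(1,r,r^2)$ and
$$u_1=r^{n+1}(nk+rk'-r^2k-q),\qquad u_2=r^nq,\qquad u_3=-r^{n+1}k.$$
Hence each $u_j$ is a polynomial of degree at most two. Their definitions imply
$$u_1+ru_2=u_3-ru_3'+r^2u_3,$$
so $u_3$ has degree at most one. Therefore
$$k(r)=\frac{C_1}{r^n}+\frac{C_2}{r^{n+1}}. \tag{11}$$

**Stretches.** Let $\alpha^\circ,\beta^\circ$ be the generalized functions of $y_1$ obtained by integrating $\alpha_1,\beta_{11}$ against the standard normal density in the other coordinates. Apply (6) to flows that rescale only the first coordinate, about any center. This shows that $(\alpha^\circ,\beta^\circ)$ solves (7) for $F=N(0,1)$.

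For $x>0$, the Fourier transform of $\alpha^\circ$ is a nonzero constant multiple of
$$x\,e^{-x^2/2}\int_{\mathbb R^{n-1}}k\Big(\sqrt{x^2+|\zeta|^2}\Big)e^{-|\zeta|^2}d\zeta.$$
By the last claim of Lemma 5, the integral is a linear combination of $1/x$ and $1/x^2$.

Insert (11), and use the fact that $r^{-p}$ is a positive multiple of $\int_0^\infty u^{p/2-1}e^{-ur^2}du$ for $p>0$. Integration over $\zeta$ produces a factor proportional to $(1+u)^{-(n-1)/2}$. Uniqueness of Laplace transforms in $x^2$ now gives
$$\Big(\frac u{1+u}\Big)^{(n-1)/2}\big(C_1'+C_2'\sqrt u\big)=c_1'+c_2'\sqrt u,\quad\text{for all } u>0,$$
where $C_j'$ is a nonzero multiple of $C_j$, and $c_1',c_2'$ are constants. Expanding as $u\to\infty$ gives $C_2'=c_2'$ and $C_1'=c_1'$. Because $n\ge2$, the first factor is less than one, so $C_1=C_2=0$.

Thus $\hat\alpha$ is supported at the origin, and $\alpha$ and $\alpha^\circ$ are polynomials. By Lemma 5 and (9), $\alpha^\circ$ has finite, opposite limits at $\pm\infty$. Hence $\alpha^\circ=0$, and $A_1$ vanishes on the first coordinate axis. This gives $\lambda=0$, and therefore $\alpha=0$.

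**Conclusion.** For each $\omega\in\Gamma$, the loss $\ell(\omega F,\omega y)$ is also smooth and locally hedge-proof. The argument above therefore gives $\alpha=0$ at every normal forecast. In other words, $\ell(N(\mu,SS^\top),\cdot)=\ell_S$ does not depend on $\mu$.

Taking $t=0$ in (6), at each normal forecast, shows that every first derivative of $\ell_S$ in $S$ integrates to zero against $N(\mu,SS^\top)$, for all $\mu$. By injectivity of normal convolution, these derivatives vanish. Since $\Gamma$ is connected, $\ell$ does not depend on the forecast. ∎

## 4 Discussion

Hedging under distribution shift cannot in general be removed by a better choice of regular loss. For real outcomes, log-energy loss removes it under small shifts, and no inequivalent nontrivial loss does. For unrestricted shifts, or for multivariate outcomes, no nontrivial loss does. We end with three comments.

### 4.1 Symmetric penalties do not prevent hedging

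Buchweitz et al. (2025) interpret hedging as a consequence of asymmetric penalties. Symmetric penalties are not enough to rule it out. Spherical loss penalizes symmetrically in every location family and every scale family, by their Theorems 1 and 3. Yet for a normal $G$, shifted about its mean,
$$\ell(\gamma_sG,\gamma_tG)=-Ce^{-t/2}\cosh(s-t)^{-1/2},$$
with $C>0$. The right side of (1) has derivative $C\sinh(t)\sinh(t/2)\cosh(t)^{-3/2}$ at $s=0$. This is positive for every $t\ne0$, so a slightly sharper forecast always beats the honest one.

### 4.2 The Cauchy exception

Logarithmic loss penalizes symmetrically in the Cauchy scale family, as Buchweitz et al. observe, following Nielsen (2019). Log-energy loss explains this exception. If $F$ is Cauchy with location $\mu$ and scale $\sigma$, then $U_F(y)=\frac12\log((y-\mu)^2+\sigma^2)$ and $\mathbb E\log|X-X'|=\log(2\sigma)$. Hence
$$L(F,y)=-\tfrac12\log f(y)-\tfrac12\log(2\pi),$$
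so the two losses are equivalent on Cauchy forecasts.

### 4.3 The role of the assumptions

A single kind of shift poses no obstruction. Under location shifts, the CRP divergence between $\gamma_tG$ and $G$ is $\mathbb E|t+Y-Y'|$ up to a constant. This is even and convex, so (1) holds for all $t$. For the same reason, CRP loss applied to $\log|y-c|$ resists all scale shifts about one known center $c$. Uniqueness and impossibility arise from allowing the center to vary.

Two questions remain open. We do not know whether Theorem 1 persists, for losses that are not translation invariant, if one asks only for resistance to location shifts and to scale shifts about a single center. We also do not know whether the assumption of polynomial growth, on which our Fourier argument relies, can be dropped from its first claim.

## References

J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

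J. M. Bernardo. Expected information as expected utility. *Annals of Statistics*, 7:686–690, 1979.

D. Bolin and J. Wallin. Local scale invariance and robustness of proper scoring rules. *Statistical Science*, 38:140–159, 2023.

G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78:1–3, 1950.

E. Buchweitz, J. V. Romano, and R. J. Tibshirani. Asymmetric penalties underlie proper loss functions in probabilistic forecasting. arXiv:2505.00937, 2025.

S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44:1680–1707, 2016.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

T. Kanamori and H. Fujisawa. Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli*, 20:2278–2304, 2014.

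L. Kunkel, M. Trabs, and T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

A. H. Murphy and E. S. Epstein. A note on probability forecasts and "hedging". *Journal of Applied Meteorology*, 6:1002–1004, 1967.

F. Nielsen. On the Kullback–Leibler divergence between location-scale densities. arXiv:1904.10428, 2019.

K. Waghmare and J. Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.
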